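\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star_\beta}
\newcommand{\WIND}{\texttt{WIND}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{How Fast Can WIND Go?\\ An Isoperimetric Inequality for Win Rates and the Exact Rate of Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win rate dominance (\WIND) aligns a language model by regularized self-play on the win rates of a reward model. Its convergence guarantee makes no use of the fact that a reward ranks the responses. We determine exactly what the ranking is worth. The main tool is a new entropic isoperimetric inequality, which bounds the intransitivity of three policies by their KL divergences with the sharp constant $1/(2\pi)$. It shows that, with regularization $\beta$ and learning rate $\eta$, the worst-case KL contraction factor of \WIND{} equals
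\[
\max\Big\{\frac1{1+\beta\eta},\ \frac{1+\eta^2/(4\pi^2)}{(1+\beta\eta)^2}\Big\}.
\]
The bound is global and covers Bradley--Terry models and all populations of rankings. The constant learning rate $4\pi^2\beta$ is minimax optimal among all schedules. When the factor equals one, the worst-case error after $T$ rounds has order $1/T$. When it exceeds one, \WIND{} fails to converge even for a single deterministic reward, and near the threshold its worst-case limiting error is proportional to the excess.
\end{abstract}

\tableofcontents

\section{Introduction}

Best-of-$N$ sampling uses a reward model only to rank responses, and so does its distilled, iterative version \citep{sessa}. \citet{yang} related iterative best-of-$N$ to the KL-regularized win rate game of \citet{munos} and proposed \WIND{} to solve that game. They chose a plain self-play update because it needs no extrapolation point, which would be another copy of the language model.

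The guarantee for this update comes from the theory of general monotone games \citep{sokota}. With regularization $\beta$ and learning rate $\eta\le\beta$, the KL divergence from the equilibrium shrinks by a factor $1/(1+\beta\eta)$ per round. The game of \citet{yang} is far from general, however, since its payoff is the comparison matrix of a ranking. Their bandit experiments use learning rates up to $100\beta$. As a ranking has no cycles, one might expect every learning rate to work. This leads to the following question:
\begin{center}
\emph{How fast can self-play converge when win rates come from a ranking, and what limits it?}
\end{center}
The limit comes from intransitive dice. Responses are totally ordered, but distributions over responses can beat one another cyclically. This effect is measured by an area, and KL divergence controls the corresponding perimeter.

\subsection{Contributions}
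\begin{itemize}
\item We prove a sharp inequality between the cyclic sum of the win rates of three policies and a weighted sum of their KL divergences (Theorem~\ref{thm:iso}). One special case bounds the error of predicting a head-to-head win rate from win rates against a common baseline.
\item We find the exact worst-case contraction factor of \WIND{} for every $\beta$ and $\eta$, and the exact optimal $T$-round factor over all learning rate schedules (Theorems~\ref{thm:rate} and~\ref{thm:opt}). The factor $1/(1+\beta\eta)$ is valid precisely for $\eta\le4\pi^2\beta\approx39.5\beta$.
\item We show that every learning rate works if $\beta\ge1/(2\pi)$. For smaller $\beta$, convergence is guaranteed exactly when $\eta\le8\pi^2\beta/(1-4\pi^2\beta^2)$. Past this threshold it fails for \emph{every} reward without ties and \emph{every} sufficiently diffuse reference policy (Theorem~\ref{thm:unstable}).
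\item We bound the error at and beyond the threshold, independently of the number of responses. At and near the threshold, these bounds are tight up to factors depending only on $\beta$ (Theorems~\ref{thm:rate} and~\ref{thm:critical}).
\end{itemize}

\subsection{Related work}

\paragraph{Regularized self-play.} \citet[Theorem~3.4]{sokota} obtain the factor $1/(1+\beta\eta)$ for $\eta\le\beta/L^2$, where $L$ is a Lipschitz constant of the game, here with respect to the $\ell_1$ norm. \citet[Theorem~3]{yang} take $L=1$. The closest refinement we know is that of \citet{koriyama}. For a variant with an inner best response, they replace $L$ by the uniform distance of the payoff from additive functions. On a strict ranking of four or more responses all these constants are at least $1/4$, whereas the true rate is governed by $1/(2\pi)$; see Remark~\ref{rmk:pinsker}. \citet{wang} gives stability thresholds for general softmax fixed-point systems, and \citet{tiapkin} study the stability of self-play policy gradients. Extragradient methods \citep{cen,zhou} have a better order in $1/\beta$, but use the extrapolation point that \WIND{} avoids.

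\paragraph{Intransitive dice.} \citet{trybula} described the possible winning probabilities of three independent random variables. Their interpretation as signed areas of monotone paths, or as coordinates in a step-two nilpotent group, is known \citep{abels,podobryaev}. \citet{sah} analyze random dice through the spectrum of a projected comparison kernel, which is related to the operator in our lower bounds. We are not aware of an earlier sharp bound on intransitivity in terms of KL divergence.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$, and $|K|$ is the area of $K\subset\R^2$. Products, powers and exponentials of vectors are entrywise. The undecorated letter $\pi$ is the number $3.14\ldots$, and generic policies are called $p,q,\nu$. Proofs are in the appendix.

\section{Preliminaries}

\subsection{Win rates from rankings}

The update studied here acts on each prompt separately, so we fix one prompt. The responses are indexed by $[m]$ with $m\ge2$, and a \emph{policy} is a distribution on $[m]$ with full support. We call $P\in[0,1]^{m\times m}$ a \emph{ranking preference} if
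\[
P(i,j)=\Pr(r_i>r_j)+\tfrac12\Pr(r_i=r_j)
\]
for some random reward vector $r\in\R^m$. A deterministic $r$ gives the model of \citet{yang}. Adding independent Gumbel noise gives the Bradley--Terry model. Drawing $r$ from a population of annotators gives pooled preferences, which may contain majority cycles. The win rate of $p$ over $q$ is $P(p\succ q)=p^\top Pq$, and we let $A(i,j)=P(i,j)-\frac12$, so that $A^\top=-A$.

\subsection{Win rate dominance}

Fix $\beta>0$. An \emph{instance} is a ranking preference on any finite response set together with a reference policy $\piref$. We call it \emph{strict} if its reward is deterministic and has no ties. The \WIND{} policy $\pistar$ is the policy that maximizes $P(\,\cdot\succ\pistar)-\beta\KL{\cdot}{\piref}$. It exists and is unique \citep[Proposition~1]{yang}, and it is characterized by
\begin{equation}\label{eq:fixed}
\pistar\propto\piref\exp(P\pistar/\beta).
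\end{equation}
Exact \WIND{} \citep[Algorithm~2]{yang} starts from any policy $\pi^{(0)}$ and iterates
\begin{equation}\label{eq:update}
\pi^{(t+1)}\propto(\pi^{(t)})^{a}\,\piref^{1-a}\exp\big(bP\pi^{(t)}\big),
\qquad a=\frac1{1+\beta\eta},\quad b=\frac{\eta}{1+\beta\eta}=\frac{1-a}{\beta}.
\end{equation}
We allow $\eta\in(0,\infty]$. The value $\eta=\infty$ means $a=0$ and $b=1/\beta$, so that each policy is the regularized best response to its predecessor. The error is $D_t=\KL{\pistar}{\pi^{(t)}}$.

\section{An Isoperimetric View of Win Rates}

\subsection{Intransitivity as area}

Define the \emph{cyclic excess} of three policies as
\[
\omega(\nu,q,p)=P(\nu\succ q)+P(q\succ p)+P(p\succ\nu)-\tfrac32 .
\]
By skew-symmetry,
\begin{equation}\label{eq:omega}
\omega(\nu,q,p)=(\nu-p)^\top A(q-p)=(p-q)^\top A(\nu-q).
\end{equation}
For a strict ranking listed from worst to best, $A(i,j)=\frac12\operatorname{sign}(i-j)$. If $u,v\in\R^m$ each sum to zero, then
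\begin{equation}\label{eq:area}
v^\top Au=\frac12\sum_{j<i}(u_jv_i-v_ju_i)
\end{equation}
is the signed area of the closed polygon with successive edges $(u_i,v_i)$. Thus $\omega$ is the area enclosed by the differences of the three cumulative distribution functions.

\subsection{A sharp entropic bound}

\begin{thm}[Isoperimetric inequality for win rates]\label{thm:iso}
Let $x,y,z\ge0$ satisfy $S:=xy+yz+zx>0$. For any ranking preference and any policies $\nu,q,p$, put
\[
\cL=x\,\KL\nu q+y\,\KL\nu p+z\,\KL pq .
\]
Then
\begin{equation}\label{eq:iso}
|\omega(\nu,q,p)|\le\frac{\cL}{2\pi\sqrt{S+(x+z)\cL/50}}\le\frac{\cL}{2\pi\sqrt S}.
\end{equation}
For each choice of $x,y,z$, the constant $2\pi$ cannot be increased, even for deterministic rewards.
\end{thm}

The outer inequality is an entropic analogue of the weighted Weitzenb\"ock inequality $x\ell_1^2+y\ell_2^2+z\ell_3^2\ge4\sqrt S\cdot\mathrm{Area}$ for a triangle with sides $\ell_1,\ell_2,\ell_3$. The term containing $50$ is needed only at and beyond the convergence threshold, and we have not optimized that constant.

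\begin{rmk}[Comparison through a baseline]
Taking $y=0$ and $q=\piref$, and optimizing over $x/z$, gives
\[
\Big|P(\nu\succ p)-\tfrac12-\big[P(\nu\succ\piref)-P(p\succ\piref)\big]\Big|
\le\frac1\pi\sqrt{\KL\nu\piref\,\KL p\piref}.
\]
So baseline win rates predict the head-to-head win rate of two fine-tuned models up to the geometric mean of their KL budgets divided by $\pi$. This constant is optimal.
\end{rmk}

\begin{rmk}[Comparison with Pinsker's inequality]\label{rmk:pinsker}
The usual argument bounds $|\omega|$ by $L\|\nu-p\|_1\|q-p\|_1$ and applies Pinsker's inequality twice. For four strictly ranked responses, $|(e_1-e_3)^\top A(e_2-e_4)|=1$, which forces $L\ge1/4$. These two directions have disjoint supports, and Pinsker's inequality cannot be tight along both. Our proof instead bounds the three divergences jointly.
\end{rmk}

\section{The Exact Rate of WIND}

\subsection{Global convergence}

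Define
\[
\lambda=\max\Big\{a,\ a^2+\frac{b^2}{4\pi^2}\Big\},\qquad
\eta_c=\begin{cases}\dfrac{8\pi^2\beta}{1-4\pi^2\beta^2},&\beta<1/(2\pi),\\[2mm] \infty,&\beta\ge1/(2\pi).\end{cases}
\]
Then $\lambda=a$ if and only if $\eta\le4\pi^2\beta$, and $\lambda\le1$ if and only if $\eta\le\eta_c$.

\begin{thm}[Error of \WIND{} at every learning rate]\label{thm:rate}
For every instance, initial policy and $\eta\in(0,\infty]$,
\begin{equation}\label{eq:rec}
D_{t+1}\Big(1+\frac{(D_{t+1}-aD_t)_+}{50}\Big)\le\lambda D_t .
\end{equation}
Consequently:
\begin{enumerate}
\item $D_T\le\lambda^TD_0$;
\item if $\lambda=1$, then $D_T\le\dfrac{50+D_0}{(1-a)T}$ for all $T\ge1$;
\item if $\lambda>1$, then $\displaystyle\limsup_{t\to\infty}D_t\le\frac{50(\lambda-1)}{1-a}$.
\end{enumerate}
\end{thm}

The first bound is linear in $D_0$, so it also holds after averaging over prompts. For $\eta=\infty$, it says that iterated best response contracts by $(2\pi\beta)^{-2}$.

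\subsection{Matching lower bounds}

In the next statement, suprema range over all instances and all $\pi^{(0)}\ne\pistar$. They do not change if only strict instances are allowed.

\begin{thm}[Exact factors]\label{thm:opt}
For every $\beta$ and $\eta$, we have $\sup D_1/D_0=\lambda$. If round $t$ may use its own learning rate $\eta_t\in(0,\infty]$, then for every $T\ge1$,
\[
\sup\ \inf_{\eta_0,\dots,\eta_{T-1}}\frac{D_T}{D_0}=(1+4\pi^2\beta^2)^{-T}.
\]
The constant schedule $\eta_t=4\pi^2\beta$ guarantees this factor.
\end{thm}

The schedule here may depend on the instance and the initial policy. Hence neither line search nor occasional long steps improve the worst case.

\begin{thm}[Non-convergence under a single reward]\label{thm:unstable}
Let $\eta>\eta_c$. There is $\varepsilon=\varepsilon(\beta,\eta)>0$ such that, on every strict instance with $\max_i\piref(i)\le\varepsilon$, the iterates \eqref{eq:update} fail to converge for Lebesgue-almost every $\pi^{(0)}$.
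\end{thm}

The remaining two bounds of Theorem~\ref{thm:rate} also have the correct order.

\begin{thm}[Lower bounds at and near the threshold]\label{thm:critical}
For each $\beta<1/(2\pi)$ there is $c>0$ with the following properties.
\begin{enumerate}
\item If $\eta=\eta_c$, then for every $T\ge1$ there are a strict instance and an initial policy with $D_0\le1$ and $D_T\ge c/T$.
\item If $\eta_c<\eta\le2\eta_c$, then there is a strict instance on which $\limsup_tD_t\ge c(\lambda-1)$ for almost every initial policy.
\end{enumerate}
\end{thm}

\subsection{Inexact updates}

The finite-sample analysis of \citet{yang} starts from a one-step recursion with errors in the logits, proved there for $\eta\le\beta$. The same recursion holds at every learning rate, with factor $\lambda$.

\begin{prop}[Errors in the logits]\label{prop:noise}
If the right side of \eqref{eq:update} is multiplied by $\exp(\zeta_t)$ with $\zeta_t\in\R^m$, then
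\[
D_{t+1}\le\lambda D_t+\langle\zeta_t,\pi^{(t+1)}-\pistar\rangle .
\]
If the error comes from estimating $P\pi^{(t)}$ with $n$ fresh independent opponents drawn from $\pi^{(t)}$, then $\E D_{t+1}\le\lambda\E D_t+b^2/(8n)$. In that case $\eta=4\pi^2\beta$ gives
\[
\E D_T\le(1+4\pi^2\beta^2)^{-T}D_0+\frac{\pi^2}{2n}.
\]
\end{prop}

\section{Examples}\label{sec:examples}

\paragraph{Large learning rates.} The regularized bandit experiment of \citet{yang} uses $\eta=1$ and $\beta\in[0.01,0.1]$, all outside the range $\eta\le\beta$. Theorem~\ref{thm:rate} proves linear convergence at $\eta=1$ for every $\beta\ge0.0126$.

\paragraph{Three responses.} Take $r_i=i$ for $i\in[3]$, $\beta=1/20$, $\eta=16$ and $\piref(i)\propto e^{-20i/3}$. Then $\pistar$ is uniform, and the iterates fail to converge from every $\pi^{(0)}\neq\pistar$, including $\piref$ (Appendix~\ref{app:critical}). \citet[Appendix~B.2, Step~3]{yang} state in passing that the iterates started at $\piref$ converge also for $\eta>\beta$. This example shows that the statement does not hold for general instances.

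\paragraph{Rock--paper--scissors.} The deterministic cyclic preference on three responses is not a ranking preference. With a uniform reference, the linearization in Appendix~\ref{app:linear} gives it the local factor $a^2+b^2/12$. Hence Theorem~\ref{thm:rate} does not extend to arbitrary preferences.

\section{Conclusion}

When win rates come from rankings, their intransitivity obeys an isoperimetric inequality. This inequality determines the best learning rate of \WIND, its exact worst-case speed and the point at which it stops converging. Our results concern the update in policy space, with function approximation entering only through Proposition~\ref{prop:noise}. We leave open the exact factor for a fixed number of responses and for arbitrary skew-symmetric preferences.

\appendix
\section{Proofs}

\subsection{Proof of the inequality in Theorem~\ref{thm:iso}}

Sharpness is proved in Appendix~\ref{app:linear}. We use the classical anisotropic isoperimetric inequality \citep{busemann}, and include its reduction to the convex case because our polygons may cross themselves.

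\begin{lm}[Anisotropic isoperimetry]\label{lm:wulff}
Let $K\subset\R^2$ be compact and nonempty, and let $\ell(\xi)=\max_{k\in K}\langle k,\xi\rangle$. A closed polygon with edges $\xi_1,\dots,\xi_m$ and signed area $\omega$ satisfies $\sum_i\ell(\xi_i)\ge2\sqrt{|K||\omega|}$.
\end{lm}

\begin{proof}
The function $\ell$ is continuous, positively homogeneous and subadditive. In particular the sum is nonnegative, which settles the case $\omega=0$.

For a convex polygon $Q$ in either orientation, the sum is twice the mixed area of $Q$ and a quarter-turn rotation of $\operatorname{conv}K$. Minkowski's inequality says that the mixed area of two planar convex bodies is at least the geometric mean of their areas \citep[Section~7.2]{schneider}. This proves the claim for $Q$.

A simple polygon visits the vertices of its convex hull in cyclic order. Passing to the hull therefore does not increase the sum, by subadditivity, and does not decrease $|\omega|$.

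For an arbitrary polygon, by continuity we may put the vertices in general position. Subdivide the edges at their crossings, and split at repeated vertices until all pieces are simple. Both the sums and the signed areas add over the pieces. The claim follows from subadditivity of the square root.
\end{proof}

\paragraph{Step 1: reduce to one ranking.} The matrix $A$ of a deterministic reward is the average of those of two strict rankings, which break ties by increasing and by decreasing index. So every ranking preference is a convex combination of strict rankings. Since $\omega$ is linear in $A$ and $\cL$ does not depend on $A$, we may assume $A(i,j)=\frac12\operatorname{sign}(i-j)$. By \eqref{eq:omega} and \eqref{eq:area}, $\omega$ is then the signed area of the polygon with edges
\[
\xi_i=(\nu_i-q_i,\ p_i-q_i).
\]
Inequality \eqref{eq:iso} is invariant under scaling the weights, and $S>0$ implies $x+z>0$. We normalize $x+z=1$, so that $S=y+xz$. At least two weights are positive, so $\cL=0$ forces $\nu=q=p$. We may thus assume $\cL>0$.

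\paragraph{Step 2: bound the divergences below by a perimeter.} Let $\phi(s)=e^s-1-s$, and define on $\R^2$
\begin{align*}
V(s,w)&=x\phi(s+w)+y\phi(s)+z\phi(w),\\
G(s,w)&=\big((x+y)s+xw,\ \ zw-y(e^s-1)\big).
\end{align*}
For any real numbers $s_i$, the inequality $\nu_i\phi(s_i-\log(\nu_i/p_i))\ge0$ gives
\[
\KL\nu p\ge\sum_i\big[\nu_is_i-p_i(e^{s_i}-1)\big].
\]
Apply the same bound to $\KL pq$ with numbers $w_i$, and to $\KL\nu q$ with $s_i+w_i$. In the weighted sum, the coefficients of $\nu_i$ and $p_i$ are the two coordinates of $G(s_i,w_i)$. The coefficients of $\nu_i$, $p_i$ and $q_i$ add up to $-V(s_i,w_i)$. Hence
\[
\cL\ge\sum_i\big[\langle\xi_i,G(s_i,w_i)\rangle-q_iV(s_i,w_i)\big].
\]
For $h>0$ the set $\{V\le h\}$ is compact, and we let $K_h=G(\{V\le h\})$. Choose each $(s_i,w_i)\in\{V\le h\}$ to maximize the inner product. Lemma~\ref{lm:wulff} gives $\cL+h\ge2\sqrt{|K_h||\omega|}$. With $h=\cL$ this reads
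\[
|\omega|\le\cL^2/|K_{\cL}|.
\]
It therefore suffices to prove that, for all $h>0$,
\begin{equation}\label{eq:goal}
|K_h|\ge2\pi h\sqrt{S+h/50}.
\end{equation}

\paragraph{Step 3: separate the variables.} Put $M(s)=z+xe^s$. The Jacobian determinant of $G$ is
\[
g(s)=z(x+y)+xye^s=xz+yM(s)>0 .
\]
The map $G=(G_1,G_2)$ is injective. Indeed, $zG_1-xG_2$ depends only on $s$ and has derivative $g$, and $G_1+G_2$ then determines $w$. Direct expansion gives
\[
V(s,w)=\phi\big(w+\log M(s)\big)+W(s),\qquad W(s)=\log M(s)-xs+y\phi(s).
\]
By a change of variables,
\begin{equation}\label{eq:fubini}
|K_h|=\int_{\{W\le h\}}\operatorname{length}\{\phi\le h-W(s)\}\,g(s)\,ds .
\end{equation}
We have $W(0)=0$ and $W'=(e^s-1)g/M$. The sublevel sets of $W$ are compact, being projections of those of $V$. So for each $v>0$ the equation $W(s)=v$ has exactly two roots $s_-(v)<0<s_+(v)$. The image of the measure $g(s)\,ds$ under $W$ has density
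\[
\rho(v)=\frac{M}{e^s-1}\bigg|_{s_+(v)}-\frac{M}{e^s-1}\bigg|_{s_-(v)} .
\]

\paragraph{Step 4: bound the density.} We claim that
\begin{equation}\label{eq:density}
\rho(v)\ge\sqrt{2(S+v/9)/v}.
\end{equation}
Adding a constant to $M/(e^s-1)$ does not change $\rho$. We choose a constant that lets us treat the two roots separately. Define
\[
\tau=\frac{xz}{S}\in[0,1],\qquad H=1-\tau+\tau M,\qquad N=\frac{1+e^s+H}{3},\qquad\sigma=\frac{e^s-1}{N}.
\]
When $\tau=0$, $N$ is the weight $(2+e^s)/3$ from the classical proof of Pinsker's inequality \citep{kemperman}. Both $M$ and $N$ have the form $1+\mathrm{const}\cdot(e^s-1)$. Thus $M/(e^s-1)-1/\sigma$ is constant, and
\begin{equation}\label{eq:two}
\rho(v)=\frac1{|\sigma(s_+(v))|}+\frac1{|\sigma(s_-(v))|},\qquad \sigma'(s)=\frac{e^s}{N^2}.
\end{equation}
Convexity of $u\mapsto1/u$ gives $g/M=S(1-\tau+\tau/M)\ge S/H$. The AM--GM inequality for the three numbers $\frac{1+e^s}2,\frac{1+e^s}2,H$ gives $N^3\ge H(1+e^s)^2/4$. Along either branch $s=s_\pm(v)$, we obtain
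\[
\frac{d(\sigma^2)}{dv}=\frac{2\sigma\sigma'}{W'}=\frac{2e^sM}{gN^3}
\le\frac{2e^sH}{SN^3}
\le\frac2S\bigg(1-\Big(\frac{e^s-1}{e^s+1}\Big)^2\bigg)
\le\frac2S\Big(1-\frac{\sigma^2}9\Big),
\]
where the last step uses $N\ge(1+e^s)/3$. Since $\sigma\to0$ as $v\to0$, integration yields
\[
\sigma^2\le9\big(1-e^{-2v/(9S)}\big)\le\frac{2v}{S+v/9}.
\]
Here we used $1-e^{-2u}\le2u/(1+u)$ for $u\ge0$, which is equivalent to $\tanh u\le u$. Together with \eqref{eq:two}, this proves \eqref{eq:density}.

\paragraph{Step 5: integrate.} For the weights $(x,y,z)=(0,1,1)$ we have $W=\phi$ and $g=S=1$. In this case \eqref{eq:density} shows that $\operatorname{length}\{\phi\le v\}\ge2\sqrt{2v}$. Insert this fact and \eqref{eq:density} for general weights into \eqref{eq:fubini}. The triangle inequality for $\R^2$-valued integrals then gives
\[
|K_h|\ge4\int_0^h\sqrt{S\,\frac{h-v}{v}+\frac{h-v}{9}}\;dv
\ge4\sqrt{\Big(\frac{\pi h\sqrt S}{2}\Big)^2+\Big(\frac{2h^{3/2}}9\Big)^2}
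=2\pi h\sqrt{S+\frac{16h}{81\pi^2}} .
\]
As $81\pi^2<800$, this implies \eqref{eq:goal}, and hence \eqref{eq:iso}. \qed

\subsection{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:noise}}

Write $p=\pistar$ and $q=\pi^{(t)}$, and let $\nu$ be the exact update of $q$.

\paragraph{Step 1: a one-step identity.} Eliminating $\piref$ between \eqref{eq:fixed} and \eqref{eq:update} gives
\begin{equation}\label{eq:centered}
\nu\propto q^ap^{1-a}\exp\big(bA(q-p)\big).
\end{equation}
Thus $a\log(\nu/q)+(1-a)\log(\nu/p)-bA(q-p)$ is a constant vector, and its inner product with $\nu-p$ is zero. By \eqref{eq:omega}, this says
\begin{equation}\label{eq:identity}
b\,\omega(\nu,q,p)=a\KL\nu q+(1-a)\KL\nu p+D_{t+1}-aD_t .
\end{equation}
This is the three-point identity that also underlies the analysis of \citet{sokota}.

\paragraph{Step 2: choose the weights.} If $D_{t+1}\le aD_t$, then \eqref{eq:rec} holds because $a\le\lambda$. Otherwise $D_t>0$, since $q=p$ implies $\nu=p$. Put $\gamma=D_{t+1}/D_t>a$ and apply Theorem~\ref{thm:iso} with
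\[
(x,y,z)=(a,\ 1-a,\ \gamma-a),\qquad S=\gamma-a^2>0,\qquad x+z=\gamma .
\]
By \eqref{eq:identity}, $b\omega=\cL\ge D_{t+1}-aD_t>0$. Cancelling $\cL$ in \eqref{eq:iso} gives $S+\gamma\cL/50\le b^2/(4\pi^2)$. Therefore
\[
\gamma\Big(1+\frac{D_{t+1}-aD_t}{50}\Big)\le a^2+\frac{b^2}{4\pi^2}\le\lambda .
\]
This proves \eqref{eq:rec} and part 1.

\paragraph{Step 3: solve the recursion.} Dropping the positive part in \eqref{eq:rec}, we get
\begin{equation}\label{eq:rec2}
D_{t+1}(50+D_{t+1})\le D_t(50\lambda+aD_{t+1}).
\end{equation}
If $\lambda=1$, then $D_t$ is nonincreasing. Whenever $D_{t+1}>0$, \eqref{eq:rec2} gives
\[
\frac1{D_{t+1}}-\frac1{D_t}\ge\frac{1-a}{50+D_{t+1}}\ge\frac{1-a}{50+D_0}.
\]
Summing proves part 2.

Write $\osc f=\max f-\min f$. The entries of $A(q-p)$ lie in $[-1,1]$, so \eqref{eq:centered} gives $\osc\log(\nu/p)\le a\osc\log(q/p)+2b$. Hence, for every $\eta$,
\begin{equation}\label{eq:bounded}
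\limsup_{t\to\infty}\ \osc\log(\pi^{(t)}/p)\le2/\beta .
\end{equation}
In particular $\bar D=\limsup_tD_t$ is finite. Along a subsequence with $D_{t+1}\to\bar D$, inequality \eqref{eq:rec2} yields $\bar D(50+\bar D)\le\bar D(50\lambda+a\bar D)$. This proves part 3.

\paragraph{Step 4: add errors.} If $\pi^{(t+1)}\propto\nu e^{\zeta_t}$, then
\[
D_{t+1}=\KL p\nu+\log\E_\nu e^{\zeta_t}-\E_p\zeta_t ,\qquad \KL p\nu\le\lambda D_t.
\]
The first claim of Proposition~\ref{prop:noise} follows from $\log\E_\nu e^{\zeta_t}=\langle\zeta_t,\pi^{(t+1)}\rangle-\KL{\pi^{(t+1)}}\nu$.

With sampled opponents, condition on the past. Each $\zeta_t(i)/b$ is a centered average of $n$ independent variables in $[0,1]$. So $\E\zeta_t=0$, and Hoeffding's lemma gives $\E e^{\zeta_t(i)}\le e^{b^2/(8n)}$. Jensen's inequality proves the second claim. Finally, at $\eta=4\pi^2\beta$ we have $\lambda=a$ and $b^2/(1-a)=b/\beta\le4\pi^2$, which gives the third. \qed

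\subsection{Sharpness in Theorem~\ref{thm:iso}, and proofs of Theorems~\ref{thm:opt} and~\ref{thm:unstable}}\label{app:linear}

\paragraph{Step 1: linearize.} Let $p=\pistar$, and give $\cH=\{\theta\in\R^m:\E_p\theta=0\}$ the inner product of $L^2(p)$. Each policy equals $q_\theta=pe^\theta/\E_pe^\theta$ for exactly one $\theta\in\cH$, and
\begin{equation}\label{eq:psi}
\KL p{q_\theta}=\log\E_pe^\theta=\tfrac12\|\theta\|_2^2+O(\|\theta\|_2^3).
\end{equation}
Define $B:\cH\to\cH$ by $Bf=A(pf)-\E_p[A(pf)]$. Then $\langle f,Bg\rangle=(pf)^\top A(pg)$, so $B$ is skew-adjoint. Let $\kappa$ be its operator norm. If $\kappa>0$, there is an invariant plane on which $B$ is $\kappa$ times a quarter-turn. By \eqref{eq:centered}, the update in these coordinates is
\begin{equation}\label{eq:Phi}
\Phi(\theta)=a\theta+bB(q_\theta/p-1),\qquad \Phi'(0)=aI+bB .
\end{equation}

\paragraph{Step 2: inscribe a polygon in a circle.} Consider a strict instance with $\max_i\piref(i)\le\varepsilon$, listed from worst to best. By \eqref{eq:fixed}, $\max_ip_i\le e^{1/\beta}\varepsilon$. Take the polygon whose vertices lie on the unit circle at the angles $2\pi(p_1+\dots+p_i)$, and write its edges as $(p_if_i,p_ig_i)$. Then $f,g\in\cH$. The $i$th edge has length at most $2\pi p_i$, so
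\[
2\|f\|_2\|g\|_2\le\|f\|_2^2+\|g\|_2^2\le4\pi^2 .
\]
By \eqref{eq:area}, $\langle g,Bf\rangle$ is the signed area $\frac12\sum_i\sin(2\pi p_i)$. Using $\sin u\ge u-u^3/6$, we get
\begin{equation}\label{eq:kappa}
\kappa\ge\frac1{4\pi^2}\sum_i\sin(2\pi p_i)\ge\frac1{2\pi}-\frac\pi3e^{2/\beta}\varepsilon^2 .
\end{equation}

\paragraph{Step 3: sharpness in Theorem~\ref{thm:iso}.} Normalize $x+z=1$, and now choose orthonormal $f,g\in\cH$ with $\langle f,Bg\rangle=\kappa$. For small $\delta>0$, let
\[
\nu=p(1+\delta f),\qquad q=p\big(1+\delta(xf+\sqrt Sg)\big).
\]
Then $\omega=\delta^2\sqrt S\kappa$ and
\[
\cL=\tfrac{\delta^2}2\big[x(z^2+S)+y+z(x^2+S)\big]+O(\delta^3)=\delta^2S+O(\delta^3).
\]
So $\sqrt S\omega/\cL\to\kappa$ as $\delta\to0$. Now let $\varepsilon\to0$ in \eqref{eq:kappa}.

\paragraph{Step 4: proof of Theorem~\ref{thm:opt}.} Theorem~\ref{thm:rate} gives both upper bounds. For the lower bounds, start from $\delta\theta$, where $\theta$ is a unit vector in the invariant plane. The pairs $(a_t,b_t)$ range over a bounded set. Hence \eqref{eq:psi} and \eqref{eq:Phi} give, uniformly over schedules,
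\[
\frac{D_T}{D_0}=\prod_{t<T}(a_t^2+b_t^2\kappa^2)+O(\delta).
\]
By Cauchy--Schwarz,
\[
1=(a_t+\beta b_t)^2\le(a_t^2+b_t^2\kappa^2)(1+\beta^2/\kappa^2).
\]
Letting $\delta\to0$ and then $\varepsilon\to0$ proves the claim about schedules. For fixed $\eta$, the same limits give $\sup D_1/D_0\ge a^2+b^2/(4\pi^2)$.

Next start from $u\theta$ with $u\to\infty$. Then $\Phi(u\theta)=au\theta+O(1)$. So $D_0=u\max\theta+O(1)$ and $D_1=au\max\theta+O(1)$, where $\max\theta>0$. Hence also $\sup D_1/D_0\ge a$.

\paragraph{Step 5: proof of Theorem~\ref{thm:unstable}.} If $\eta>\eta_c$ and $\varepsilon$ is small, then \eqref{eq:kappa} gives $a^2+b^2\kappa^2>1$. We show that this condition rules out convergence from almost every start. The argument is the stable manifold argument of \citet{lee}, adjusted to allow $a=0$.

By \eqref{eq:bounded}, the limit of a convergent orbit has full support. It is a fixed point of \eqref{eq:update}, so it solves \eqref{eq:fixed} and equals $p$.

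Let $\mathcal R$ be the range of $\Phi'(0)$. It is $\cH$ if $a>0$ and the range of $B$ if $a=0$. In both cases $\Phi$ maps $\cH$ into $\mathcal R$. The normal operator $\Phi'(0)$ is invertible on $\mathcal R$, and its eigenvalues $a\pm\mathrm{i}b\kappa$ lie outside the unit circle. By the center-stable manifold theorem \citep[Theorem~III.7]{shub}, the points of $\mathcal R$ whose forward orbits stay in a small neighborhood of $0$ lie on a $C^1$ submanifold $\mathcal W\subset\mathcal R$ of positive codimension. Every convergent orbit therefore starts in $\bigcup_{n\ge1}(\Phi^n)^{-1}(\mathcal W)$.

Each map $\Phi^n:\cH\to\mathcal R$ is real analytic and has surjective derivative at $0$. It is thus a submersion outside a null set, so preimages of null sets are null. The union above has measure zero. \qed

\subsection{The three-response example and proof of Theorem~\ref{thm:critical}}\label{app:critical}

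\paragraph{Step 1: an instance with cyclic symmetry.} Let $r_j=j$ and $\piref(j)\propto e^{-j/(m\beta)}$ for $j\in[m]$. The uniform policy solves \eqref{eq:fixed}, so $p$ is uniform. For $f\in\cH$,
\[
Bf(j+1)-Bf(j)=\frac{f(j)+f(j+1)}{2m}.
\]
Because $f$ sums to zero, this holds with indices modulo $m$. Hence $B$ multiplies the Fourier mode $e^{2\pi\mathrm{i}jk/m}$, $0<|k|\le m/2$, by $-\mathrm{i}\kappa_k$, where
\[
\kappa_k=\frac{\cot(\pi k/m)}{2m},\qquad|\kappa_k|\le\frac1{2\pi|k|},\qquad\lim_{m\to\infty}\kappa_1=\frac1{2\pi}.
\]

For the example of Section~\ref{sec:examples}, $m=3$ and $\kappa_1^2=1/108$. On the plane $\cH$, the map $\Phi'(0)$ multiplies squared norms by $(1+256/108)/1.8^2>1$. So an orbit can converge to $0$ only by reaching it. But \eqref{eq:Phi} and skew-symmetry give
\[
(q_\theta-p)^\top\Phi(\theta)=a\big(\KL{q_\theta}p+\KL p{q_\theta}\big),
\]
so $\Phi(\theta)=0$ forces $\theta=0$. As $p$ is the only possible limit, the example is proved.

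\paragraph{Step 2: isolate the first Fourier mode.} Fix $\beta<1/(2\pi)$, and let $\eta\in[\eta_c,2\eta_c]$ and $m\ge4$. All constants below depend only on $\beta$. On this compact range of $\eta$ we have $\eta(1-16\pi^2\beta^2)\le16\pi^2\beta$, which implies $a^2+b^2/(16\pi^2)<1$. So the multipliers of $\Phi'(0)$ at frequencies $|k|\ge2$ have modulus at most some constant $\chi<1$. At $k=\pm1$ the modulus is $\mu=(a^2+b^2\kappa_1^2)^{1/2}$, which tends to $\sqrt\lambda\ge1$ as $m\to\infty$.

Let $\|\theta\|_*$ be the sum of the absolute values of the Fourier coefficients of $\theta$. This norm is submultiplicative and dominates $\|\theta\|_\infty$. For small $\|\theta\|_*$ we therefore have, in this norm and uniformly in $m$,
\[
q_\theta/p-1=\theta+\tfrac12(\theta^2-\E_p\theta^2)+O(\|\theta\|_*^3).
\]
Write $\|\theta\|_*=U+Z$, where $U$ is the contribution of the frequencies $\pm1$. Define $U^+$ and $Z^+$ in the same way for $\Phi(\theta)$. Since $m\ge4$, the square of a function with frequencies $\pm1$ has no component at $\pm1$. Consequently, for small $\|\theta\|_*$,
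\[
|U^+-\mu U|\le C(UZ+Z^2+U^3),\qquad Z^+\le\chi Z+C(U^2+Z^2).
\]
Set $d=(1-\chi)/4$ and $\Gamma=C/d$, and take $m$ large enough that $\mu^2\ge1-d$. There are constants $C'$ and $\delta\in(0,1)$, with $C\delta\le d$, such that the following hold whenever $\|\theta\|_*\le\delta$.
\begin{itemize}
\item[(a)] If $Z\le\Gamma U^2$, then $|U^+-\mu U|\le C'U^3$ and $Z^+\le(1-2d)\Gamma U^2\le\Gamma(U^+)^2$.
\item[(b)] If $Z>\Gamma U^2$, then $Z^+\le(1-2d)Z$.
\end{itemize}
Both bounds on $Z^+$ use $\chi+2d=1-2d$. The last inequality in (a) holds once $C'\delta^2\le\sqrt{1-d}-\sqrt{1-2d}$.

\paragraph{Step 3: the critical learning rate.} Let $\lambda=1$. Start with $Z_0=0$ and $U_0=\varepsilon/\sqrt T$ for a small constant $\varepsilon$, and take $m$ so large that $|\mu-1|\le\varepsilon^2/T$. As long as $U_t\le2U_0$, case (a) applies inductively and gives
\[
|U_{t+1}/U_t-1|\le(1+4C')\varepsilon^2/T .
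\]
For small enough $\varepsilon$, it follows that $U_0/2\le U_t\le2U_0$ for all $t\le T$. When $\|\theta\|_\infty\le1$, the quantity $\log\E_pe^\theta$ is comparable to $\|\theta\|_2^2$ with absolute constants. Also $\|\theta\|_2^2\ge U^2/2$. Thus $D_0\le1$ and $D_T\ge c/T$.

\paragraph{Step 4: beyond the threshold.} Let $\lambda>1$, and take $m$ so large that $\mu-1\ge(\sqrt\lambda-1)/2$. Put
\[
\delta_1=\min\Big\{\delta,\sqrt{(\mu-1)/(2C')}\Big\}.
\]
Since $\lambda$ is bounded in terms of $\beta$, we have $\delta_1^2\ge c_1(\lambda-1)$ for a constant $c_1>0$.

Suppose an orbit satisfies $\|\theta_t\|_*\le\delta_1$ for all $t\ge t_0$. If some nonzero $\theta_t$ with $t\ge t_0$ were in case (a), all later iterates would be too. Then $U_t$ would grow by a factor of at least $(1+\mu)/2>1$ per round, which is impossible. So the orbit either reaches $0$ or stays in case (b), where $Z_t\to0$ and $U_t^2<Z_t/\Gamma\to0$. In both cases it converges. By Step 5 of Appendix~\ref{app:linear}, almost every orbit therefore satisfies $\limsup_t\|\theta_t\|_*\ge\delta_1$.

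It remains to pass to KL divergence. By \eqref{eq:bounded}, the ratio $f_t=\pi^{(t)}/p$ is eventually at most $e^{3/\beta}$. From then on,
\[
D_t=\E_p[f_t-1-\log f_t]\ge\tfrac12e^{-6/\beta}\|f_t-1\|_2^2 .
\]
Since $\sum_k\kappa_k^2\le1$, Cauchy--Schwarz gives $\|Bf\|_*\le\|f\|_2$. So \eqref{eq:Phi} implies, for large $t$,
\[
\|\theta_{t+1}\|_*\le a\|\theta_t\|_*+b\,e^{3/\beta}\sqrt{2D_t}.
\]
Taking upper limits and using $b=(1-a)/\beta$, we conclude that
\[
\limsup_{t\to\infty}D_t\ge\tfrac12\beta^2e^{-6/\beta}\delta_1^2\ge c(\lambda-1)
\]
for almost every initial policy. \qed

\end{document}
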